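# THE RANDOM-FACET SIMPLEX RULE TAKES A POLYNOMIAL EXPECTED NUMBER OF PIVOT STEPS ON GAUSSIAN LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random-Facet, the pivoting rule of Kalai and of Matoušek, Sharir and Welzl, looks only at the signs of the reduced costs and is superpolynomial in the worst case. We analyze it on linear programs with $d$ free variables, a fixed objective and $n>d$ inequalities $Ax\ge b$, where the entries of $A$ and $b$ are independent standard Gaussians. Suppose that we condition on the feasible set being a nonempty polytope, and start at the vertex which is optimal for another fixed objective. Then the expected number of pivots is at most $d\cdot\min(d,n-d)\cdot n^{o(1)}$. Without conditioning and without a starting vertex, a Constraint-By-Constraint algorithm which uses Random-Facet in every stage solves the program in an expected $d^{3+o(1)}$ pivots, whatever the value of $n$. To our knowledge these are the first polynomial bounds for a classical non-parametric pivoting rule on Gaussian programs with both dimensions growing.

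## 1. Introduction

Worst-case examples [KM] do not reflect the usual speed of the Simplex method, and probabilistic analysis is the standard attempt to account for the difference. Borgwardt [Bo] obtained a polynomial average in a rotation-invariant model. Adler [A] and Haimovich [H] obtained a linear average for Phase II when the inequalities have random directions. Quadratic bounds for complete algorithms followed [AKS2], [AM], [T]. More recently polynomial bounds were proved for perturbed data [ST], [BH], [BBHK].

All these bounds concern parametric (shadow vertex) rules. Whether a given basis lies on a parametric path can be read off from that basis and the data, so the expected length of the path is a sum of explicit probabilities. For other rules it depends on the whole history of the computation.

Adler, Karp and Shamir [AKS1] found a way to treat non-parametric rules. They studied Constraint-By-Constraint (CBC) algorithms, in which any primal rule may solve the subproblems, and they recognized Bland's rule [Bl] as an algorithm of this kind applied to the dual. They suggested that the same structure might make other rules analyzable. Their bounds, however, are exponential in the smaller dimension. They also pointed out that the bounds come from the likely infeasibility of the program and say little about the pivoting rule. This leaves the question whether a non-parametric rule with the CBC structure is polynomial on average, even on programs which have an optimal solution.

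We answer it for Gaussian data and the Random-Facet rule [K], [MSW]. Like Bland's rule, Random-Facet takes the first improving variable in a list. Unlike it, it reshuffles the scanned part of the list after each pivot. Its expected number of pivots is subexponential on every program, and is $2^{\tilde\Omega(n^{1/3})}$ on some [FHZ]. Polynomial bounds are known for special families such as the Klee-Minty cubes [GHZ].

Let $[A,b]$ be an $n\times(d+1)$ standard Gaussian matrix, let $m=n-d\ge1$, and let $C$ denote an absolute constant. We prove two bounds.

* Condition on $\{x\mid Ax\ge b\}$ being nonempty and bounded. Start Random-Facet at the optimum of one fixed objective and run it for another. The expected number of pivots is at most $d\min(d,m)\exp(C(\ln n)^{0.9})$ (Theorem 2).
* Without conditioning, a CBC algorithm using Random-Facet solves the program from scratch in at most $d^3\exp(C(\ln 2d)^{0.9})$ expected pivots (Theorem 3). The bound of [AKS1] for CBC algorithms with an arbitrary primal rule is $2^{\min(d,m)+1}$.

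Both follow from a tail estimate (Theorem 1), whose proof has three parts. First, the reduced cost of the entering variable, in its natural unit, falls from $S$ to roughly $S^{2/3}$ at each level of the recursion. Second, the subproblems met by the rule remain close to uniformly distributed, although they are chosen adaptively. The reason is that keeping an optimal basis together with a random set of other variables preserves the uniform distribution exactly. Third, these two facts make the recursion tree shallow and keep the path away from highly degenerate bases. Progress in the objective then bounds the size of the tree.

The counting of sign patterns comes from [A], [H], [AKS1]. We also use the fact that an entering variable stays basic during its recursive call [K], [MSW], backwards analysis [Se], and an argument in the style of Gordon's escape through a mesh [Go]. Relating small objective gaps to near-ties is familiar from smoothed analysis [ST], [BV].

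## 2. Preliminaries

We consider the program
$$(\bar P)\qquad \min c^Tx\quad\text{s.t. } Ax\ge b,\qquad A\in R^{n\times d},\quad c\ne0,\quad m:=n-d\ge1 .$$
After an orthogonal change of variables the task is to maximize $x_d$. Put $\xi=(x,1)$ and write row $i$ of $[A,-b]$ as $\sigma_iM_i$, where $\sigma_i=\pm1$. For $G\subseteq[n]$ define the subproblem
$$L(G):\qquad \max\xi_d\quad\text{s.t. }\xi_{d+1}=1,\quad \sigma_iM_i\xi\ge0\ \ (i\in G),\quad M_i\xi=0\ \ (i\notin G).$$
We write $G+q$ and $G-q$ for adding and deleting an index. All data are in general position, as they will be with probability one.

A *basis* is a set $B$ of $m$ indices, namely those of the basic slack variables. Let $u(B)$ be the unit vector with positive last coordinate such that $M_iu(B)=0$ for $i\notin B$. Put
$$y(B):=Mu(B),\qquad \mathrm{val}(B):=u_d(B)/u_{d+1}(B).$$
The optimal basis of $L(G)$ is denoted by $\mathrm{opt}(G)$.

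We need a matching normalization of the dual. Write $M=[f_1,\dots,f_{d+1}]R$, where $R$ is upper triangular with positive diagonal and $f_1,\dots,f_n$ is an orthonormal basis of $R^n$. For another such triangular matrix $R'$, of order $m+1$, put
$$N:=[f_n,f_{n-1},\dots,f_d]\,R' .$$
Up to a positive scaling of the slacks and an increasing affine change of the objective, $L(G)$ is the program
$$\max\sum_{i\in G}N_{i,m+1}y_i\quad\text{s.t. }\sum_{i\in G}N_{it}y_i=0\ \ (t<m),\quad \sum_{i\in G}N_{im}y_i=1,\quad\sigma_iy_i\ge0 .$$
In particular, the solution of $L(G)$ is determined by the signs on $G$ and the rows $N_i$, $i\in G$.

Let $w(B)$ be the unit vector with negative last coordinate such that $N_iw(B)=0$ for $i\in B$. Then $z(B):=Nw(B)$ is a vector of reduced costs:
$$\langle z(B),y(B')\rangle\ \text{ has the sign of }\ \mathrm{val}(B)-\mathrm{val}(B').\tag{1}$$
The basis $B$ is feasible if $\sigma_iy_i(B)>0$ for all $i\in B$. An index $q\notin B$ is *improving* if $\sigma_qz_q(B)<0$.

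We measure progress by an angle. Let $\Pi$ be the orthogonal projection on $\mathrm{span}(f_d,f_{d+1})$, and put
$$\alpha(B):=\arctan\frac{\langle f_d,y(B)\rangle}{\langle f_{d+1},y(B)\rangle}.$$
This is an increasing function of $\mathrm{val}(B)$. Since $\langle z(B),y(B')\rangle=\langle\Pi z(B),\Pi y(B')\rangle$ and $\Pi z(B)\perp\Pi y(B)$,
$$|\langle z(B),y(B')\rangle|\le|\Pi z(B)|\,|\Pi y(B')|\,|\alpha(B)-\alpha(B')| .\tag{2}$$

A *pair* $(G,B)$ consists of a basis $B$ and a set $G\supseteq B$. Exactly one choice of signs on $G$ makes $B=\mathrm{opt}(G)$.

A *triple* $(H,B,q)$ consists of a pair $(H,B)$ and an index $q\notin H$. Its *size* is $|H|-m$. The *signs of the triple* are the unique signs on $H+q$ for which $B=\mathrm{opt}(H)$ and $q$ is improving. The number of triples of size $\ell$ is
$$D_\ell:=\binom nm\binom d{\ell+1}(\ell+1),\qquad 0\le\ell<d .$$

## 3. The Random-Facet Rule

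Let $B\subseteq G$ be feasible and let $L(G)$ have an optimal solution. The following is the usual recursive rule [MSW], [FHZ], with its first recursive call unrolled.

**Statement of $RF(G,B)$:**

*Step 0:* Put $G\setminus B$ in a uniformly random order $q_1,\dots,q_\ell$. Let $G_i:=B\cup\{q_1,\dots,q_i\}$.

*Step $i$ $(1\le i\le\ell)$:* The current basis is $\mathrm{opt}(G_{i-1})$. If $q_i$ is improving, pivot it into the basis, and call $RF(G_i,\cdot)$ on the resulting basis.

A *run* is a call $RF([n],B_0)$. Let $\rho$ be its number of pivots, and put $\gamma:=\alpha(\mathrm{opt}([n]))-\alpha(B_0)\le\pi$.

We record the pivot of Step $i$ as the triple $(G_{i-1},\mathrm{opt}(G_{i-1}),q_i)$ and call it a *node*. Its *children* are the pivots made in the steps of the call which follows it. The pivots made in the steps of the initial call have depth 1. Two facts are immediate.

(T1) The entering index of a node $(H,B,q)$ is basic throughout the call following it, because all bases in that call have value above $\mathrm{val}(\mathrm{opt}(H))$. So the entering indices on a downward path are distinct, and all belong to the basis produced by the last pivot on that path.

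(T2) Define the *width* of the node as $\alpha(\mathrm{opt}(H+q))-\alpha(B)$. The widths of the nodes of any one depth add up to at most $\gamma$.

Let $(H,B,q)$ be a triple, put $G=H+q$, and suppose that $L(G)$ has an optimum under the signs of the triple. Let $p$ be the index which leaves when $q$ enters $B$, and define
$$B^1:=B+q-p,\qquad B^+:=\mathrm{opt}(G),\qquad B^-:=\mathrm{opt}(G-p).$$

The call following a node $(H,B,q)$ orders the set $(H\setminus B)+p$, and so induces a uniformly random order of $H\setminus B$. A *thinning* of the node is a triple $(H_0,B,q)$ in which $H_0\setminus B$ is an initial segment of this induced order. The node is one of its own thinnings, and all thinnings have the same $p$.

Each child $(H',B',q')$ is associated with the thinning for which $G_0:=H_0+q$ equals $H'\cup\{p\}$. With $B^\pm$ referring to this thinning, there are three cases:

(a) $p\in H'$. Then $H'=G_0$ and $B'=B^+$.

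(b) $p=q'$. Then $H'=G_0-p$ and $B'=B^-$.

(c) $p\notin H'+q'$. Again $H'=G_0-p$ and $B'=B^-$.

## 4. The Probabilistic Model

The matrix $M$ has independent standard Gaussian entries. The signs $\sigma$ and the starting basis $B_0$ are random and may depend on $M$. We also allow the outcome that no run takes place, and then $\rho=\gamma=0$. Whenever a run takes place, $B_0$ is feasible and $L([n])$ has an optimum.

We call the start *spread* if for all $G\subseteq[n]$ and $\tau\in\{\pm1\}^G$,
$$\Pr[\text{a run takes place},\ B_0\subseteq G,\ \sigma_G=\tau\mid M]\le 4n\Big/\binom nm .\tag{3}$$
Sections 8 and 10 verify (3) for the starts that interest us. Sections 4 to 7 assume it.

Using fresh randomness, complete $f_1,\dots,f_{d+1}$ uniformly to an orthonormal basis, and let $R'$ be the triangular factor of an independent $n\times(m+1)$ standard Gaussian matrix. Then $N$ is itself standard Gaussian, and (3) also holds given $\omega:=(M,N)$. For a fixed basis $B$, the entries of $y(B)$ on $B$ are independent standard Gaussians. So are the entries of $z(B)$ off $B$.

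Throughout, $C$ denotes absolute constants which may change from line to line. The parameter $k$ satisfies $k\ge k_0\ln n$, where the absolute constant $k_0$ is chosen last. Thus any fixed positive power of $k$ exceeds any $C$.

A vector $\lambda$ with $a$ entries is *$k$-spaced* if, for all $\tau>0$, at most $\max(k,8a\tau)$ of its entries have absolute value at most $\tau$.

**Lemma 1:** Fix a pair $(G,B)$ and put $\ell=|G\setminus B|$. Except with probability $n^Ce^{-k}$, the following statements hold for all $K\ge k$ and all signs.

(i) The restrictions of $y(B)$ to $B$, of $z(B)$ to $G\setminus B$, and of $z(B)$ to $[n]\setminus G$ are $k$-spaced. Also $|z_i(B)|\le\sqrt{2k}$ for all $i$.

(ii) Let $t\in G\setminus B$, $B=\mathrm{opt}(G-t)$ and $\ell|z_t(B)|\le K^{1.48}$. Then every feasible $B^\circ\subseteq G$ with $\mathrm{val}(B^\circ)\ge\mathrm{val}(B)$ satisfies
$$|u(B^\circ)-u(B)|\le \frac{CK}m,\qquad |y_j(B^\circ)-y_j(B)|\le\frac{CK^{1.5}}m\quad(j\in B+t).$$

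(iii) Let $t\in B$, $B=\mathrm{opt}(G)$, $m|y_t(B)|\le K^{1.48}$ and $B^\circ=\mathrm{opt}(G-t)$. Then
$$|w(B^\circ)-w(B)|\le \frac{CK}{\ell+1},\qquad |z_j(B^\circ)-z_j(B)|\le\frac{CK^{1.5}}{\ell+1}\quad(j\in (G\setminus B)+t).$$

**Proof:** Part (i) follows from Lemma A in the Appendix. The other parts follow from Lemma B there.

For (ii), condition on the rows of $M$ outside $G$, and let $E$ be their common kernel. Let $E_0=\{\xi\in E\mid\xi_d=\xi_{d+1}=0\}$, and let $g_i$ be the projection of $M_i$ on $E$. Take $I=G\setminus B$, $J=B$ and $\lambda=z(B)_I$. Then $\sum\lambda_ig_i\perp E_0$, because $z(B)\perp f_1,\dots,f_{d-1}$. By (1) and the optimality of $B$,
$$\sum_{i\in I-t}|z_i(B)||y_i(B^\circ)|\le|z_t(B)||y_t(B^\circ)| .$$
Also $y_j(B)y_j(B^\circ)\ge0$ for $j\in J$. So Lemma B applies to $\xi=u(B^\circ)$.

For (iii), take $E=R^{m+1}$, and let $E_0$ be spanned by the first $m-1$ coordinates. Take $g_i=N_i$, $I=B$, $J=G\setminus B$ and $\lambda=y(B)_B$. We have $\sigma_iz_i(B^\circ)\ge0$ on $G-t$, and $\langle z(B^\circ),y(B)\rangle\le0$ by (1). These give the hypotheses of Lemma B for $\xi=w(B^\circ)$. ∎

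Call a pair *regular* if (i) to (iii) hold. Consider a triple $(H,B,q)$ under its own signs, and put $G=H+q$. Call it *sound* if $L(G)$ is unbounded, or if all of the following hold.

(S1) The pairs $(G,B)$, $(G,B^+)$ and $(G-p,B^-)$ are regular.

(S2) $|z_j(B^\pm)-z_j(B)|\le\sqrt{2k}\,|w(B^\pm)-w(B)|$ for all $j\notin G$.

(S3) $|y_p(B^\circ)-y_p(B)|\le\sqrt{2k}\,|u(B^\circ)-u(B)|$ for $B^\circ=B^1$, and also for $B^\circ=B^+$ if $p\in B^+$.

Regularity and soundness depend only on $\omega$.

**Lemma 2:** A uniformly random triple of a given size, independent of $\omega$, is sound except with probability $n^Ce^{-k}$.

**Proof:** Fix $\omega$. The pair $(G,B^+)$ determines the signs on $G$, so together with $q$ it determines $B=\mathrm{opt}(G-q)$. Likewise $(G-p,B^-)$ together with $p,\sigma_p,q$ determines the triple. Hence each pair arises in each role from at most $2n^2$ triples. The number of pairs of either relevant cardinality is at most $D_\ell$. So Lemma 1 bounds the probability that (S1) fails.

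The vectors $w(B)$ and $w(B^\pm)$ are functions of the rows $N_i$, $i\in G$. They are independent of $N_j$ for $j\notin G$, and Lemma A(b) gives (S2).

For (S3), fix $j\in B$ as a candidate for $p$. The vectors $u(B)$ and $u(B+q-j)$ do not depend on $M_j$. Neither do the signs of the triple on $G-j$. Hence the optimum of $L(G)$ with inequality $j$ discarded, when it exists, is independent of $M_j$. If $j\in B^+$, this optimum is given by $u(B^+)$. Apply Lemma A(b) and sum over $j$. ∎

## 5. Analysis of One Level of the Recursion

Call a node $(H,B,q)$ of depth 1 *tame* if $(H,B)$ is regular. Call a deeper node *tame* if its parent is tame and all thinnings of its parent are sound. The tameness of a node is decided before the shuffle which follows it. Define
$$K_r:=k^{7/6}n^{0.7^{r-1}},\qquad\text{so that }K_{r+1}=(\sqrt k\,K_r)^{0.7}.$$

**Lemma 3:** A tame node $(H,B,q)$ of depth $r$ and size $\ell$ satisfies
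$$(\ell+1)|z_q(B)|\le K_r^{1.48}.\tag{4}$$
If $(H',B',q')$ is a tame child of it, of size $i$, then $(H',B')$ is regular and
$$q\in B',\qquad m|y_q(B')|\le CK_r^{1.5},\qquad\text{and in case (c)}\quad(i+1)|z_p(B')|\le K_r^{1.6}.\tag{5}$$

**Proof:** For $r=1$, (4) follows from Lemma 1(i). Assume (4) and write $K=K_r$. We prove (5), and then (4) for the child.

Use the thinning associated with the child, and let $a=|G_0\setminus B|$. Then $a\le\ell+1$ and $i\le a$. The pair $(H',B')$ is regular by (S1), and $q\in B'$ by (T1).

Apply Lemma 1(ii) to $(G_0,B)$ with $t=q$ and $B^\circ=B^1,B^+,B^-$. Since $y_q(B)=0$ and $y_p(B^1)=0$, we get
$$|u(B^\circ)-u(B)|\le CK/m,\qquad m|y_q(B^\pm)|\le CK^{1.5},\qquad m|y_p(B^+)|\le CK^{1.5}.\tag{6}$$
Note that $CK^{1.5}\le(K^{1.02})^{1.48}$. So Lemma 1(iii) applies to $(G_0,B^+)$ with parameter $K^{1.02}$. We use it with $t=q$, for which $B^\circ=B$. If $p\in B^+$ we also use it with $t=p$, for which $B^\circ=B^-$. If $p\notin B^+$ then $B^-=B^+$. In either event
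$$|w(B')-w(B)|\le CK^{1.02}/(a+1).\tag{7}$$
Moreover $(a+1)|z_p(B^-)|\le CK^{1.53}$. This comes from $t=p$ if $p\in B^+$, and otherwise from $t=q$ and $z_p(B)=0$. We have proved (5).

Suppose that $q'\neq p$. Then $q'\in H\setminus H_0$, so $q'$ is not improving at $B$. It is improving at $B'$. Hence $z_{q'}(B)$ and $z_{q'}(B')$ have opposite signs, and (S2) and (7) give
$$(i+1)|z_{q'}(B')|\le C\sqrt k\,K^{1.02}.$$

Suppose that $q'=p$. Then $p$ is improving at $B^-$, so $p\in B^+$. By (S3), (6) and $y_p(B^1)=0$, we have $m|y_p(B^+)|\le C\sqrt k\,K$. Apply Lemma 1(iii) again with $t=p$, now with parameter $(\sqrt kK)^{0.68}\ge k$. It gives
$$(i+1)|z_p(B')|\le C(\sqrt k\,K)^{1.02}.$$

Both bounds are at most $(\sqrt kK)^{1.036}=K_{r+1}^{1.48}$. ∎

## 6. Analysis of the Distribution of the Subproblems

Lemma 2 concerns a uniformly random triple, whereas the nodes are chosen by the algorithm. We now compare the two. Let $\mu_r(H,B,q)$ be the probability, given $\omega$, that the triple occurs as a tame node of depth $r$.

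**Lemma 4:** For almost every $\omega$ and every triple of size $\ell$,
$$\mu_r(H,B,q)\le\frac{\Lambda_r}{(\ell+1)D_\ell},\qquad\text{where }\ \Lambda_r:=4n^2\prod_{s<r}K_s^5\le n^{21}k^{6r}.$$

**Proof:** For a triple to occur at depth 1, we need $B_0\subseteq H$, and $\sigma_H$ must be the sign vector which makes $B$ optimal. The initial order must also begin with the set $H\setminus B_0$, followed by $q$. By (3) the probability is at most
$$\frac{4n}{\binom nm\binom d\ell(d-\ell)}=\frac{4n}{D_\ell}.\tag{8}$$
This proves the case $r=1$.

Now fix a possible tame child $(H',B',q')$ of depth $r+1$ and size $i$. Put $G'=H'+q'$ and $K=K_r$. We count its possible parents $(H,B,q)$ of size $\ell\ge i$. The child determines the signs on $G'$. By (5) and the regularity of $(H',B')$, there are at most $K^2$ choices for $q$.

In cases (a) and (b) we have $B\subseteq G'-q\subseteq H$. So $B=\mathrm{opt}(G'-q)$ is determined by $q$. There are $\binom{d-i-1}{\ell-i}$ choices for the set $H+q\supseteq G'$.

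In case (c), (5) and regularity leave at most $K^2d/(i+1)$ choices for $p$. There are two choices for $\sigma_p$, and then $B=\mathrm{opt}(G'+p-q)$ is determined. The number of choices for $H+q\supseteq G'+p$ is
$$\binom{d-i-2}{\ell-i-1}\le\frac{\ell+1}d\binom{d-i-1}{\ell-i}.$$

So there are at most $3K^4\frac{\ell+1}{i+1}\binom{d-i-1}{\ell-i}$ parents of size $\ell$. The shuffle following a given parent produces $H'$ and $q'$ with probability at most $1\big/\big[\binom{\ell+1}{i+1}(i+1)\big]$. We also have the identity
$$\frac{\binom{d-i-1}{\ell-i}}{D_\ell\binom{\ell+1}{i+1}(i+1)}=\frac1{(\ell+1)D_i}.$$
Combining these with the induction hypothesis gives
$$\mu_{r+1}(H',B',q')\le\frac{3K^4\Lambda_r}{(i+1)D_i}\sum_{\ell=i}^{d-1}\frac1{\ell+1}\le\frac{K^5\Lambda_r}{(i+1)D_i},$$
since $3(1+\ln d)\le K$. The bound on $\Lambda_r$ follows from $\sum_s0.7^{s-1}=10/3$. ∎

**Corollary 1:** Except with probability $n^Ck^{7r}e^{-k}$, every node of depth at most $r$ is tame and has only sound thinnings.

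**Proof:** Otherwise a node of depth 1 has an irregular pair, or a tame node of depth at most $r$ has an unsound thinning. The first event is bounded by (8) and Lemma 1. For the second, note that the thinning of a given size of a uniformly random triple is again uniformly random. Apply Lemmas 4 and 2, and sum over the depth and the two sizes. ∎

## 7. Analysis of the Whole Recursion

Put
$$h:=\lfloor k^{1.76}\rfloor,\qquad\kappa:=\lceil k^{0.89}\rceil,\qquad\eta:=\exp(-k^{0.89}).$$

**The depth.** Let $r_0$ be the first $r$ with $K_r\le2k^{7/6}$. Since $\ln n\le k$, we have $r_0\le C\ln k$. So Corollary 1 with $r=r_0$ fails with probability at most $e^{-0.8k}$. Suppose that it does not fail, and let $(H,B,q)$ be a node of depth $r_0$.

By (4) and Lemma 1(ii), an index $j\in B$ can be missing from a basis of the following call only if $m|y_j(B)|\le Ck^{7/4}$. By spacing there are at most $Ck^{7/4}$ such indices. The other indices of $B$ are basic throughout the call, so none of them ever enters. By (T1), a downward path below the node has at most $Ck^{7/4}$ nodes. Hence *the tree has depth at most $h$*.

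**The bases on the path.** Now use Sections 4 to 6 a second time, with $k^2$ in place of $k$ and with $r=h$. Except with probability $n^Ck^{14h}e^{-k^2}\le e^{-k}$, all nodes of depth at most $h$ are tame for this new parameter. For the rest of this section "tame" refers to the new parameter and includes having depth at most $h$.

By Lemma 4, given $\omega$, a fixed basis is the basis of a tame node with probability at most $\exp(k^{1.77})/\binom nm$. In particular, the expected number of tame nodes is at most $\exp(k^{1.77})$. By (3) with $G=[n]$, a fixed basis is the final one with probability at most $4n/\binom nm$.

Call a basis $B$ *good* if it has the following three properties.

(G1) The restrictions of $y(B)$ to $B$ and of $z(B)$ to $[n]\setminus B$ are $k^2$-spaced.

(G2) Fewer than $\kappa$ indices $i\in B$ have $|y_i(B)|\le\eta/m$, and fewer than $\kappa$ indices $i\notin B$ have $|z_i(B)|\le\eta/d$.

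(G3) $|\Pi y(B)|\le k^3\sqrt{m/d}$ and $|\Pi z(B)|\le k^3\sqrt{d/m}$.

By Lemma A, a fixed basis fails to be good with probability at most $C\exp(-k^{1.78})$. So, excluding a further event of probability at most $e^{-k}$, *every basis on the path is good*.

**The number of children.** Consider a call $RF(G,B)$, and let $F_i:=\mathrm{opt}(G_i)\setminus B$. Step $i$ makes a pivot exactly when $q_i\in F_i$. Reveal the order backwards. Given $G_i$ and the later indices, this happens with probability $|F_i|/i$.

Let $Y_\Delta$ count the steps with $q_i\in F_i$ and $|F_i|\le\Delta$. Then
$$E\,e^{Y_\Delta}\le\prod_{i\le d}(1+2\Delta/i)\le e^{k\Delta},\qquad\text{so}\qquad\Pr[Y_\Delta>k\Delta+k^2]\le e^{-k^2}.$$
Sum over $\Delta\le n$, over the initial call, and over the calls following tame nodes. Excluding one more event of probability at most $e^{-k}$, every call makes at most $k\max_i|F_i|+k^2$ pivots in its own steps.

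The excluded events have total probability at most $e^{-k/2}$. The rest of the argument is deterministic.

Regard the initial call as a root of width $\gamma$. For the root or a node $v$, let $\Gamma_v$ be $k^6dm$ times its width. Let its call work on the set $G$ and end at $B^+$. By (2), (G3) and the optimality of $B^+$, every basis $B^\circ$ of this call satisfies
$$\sum_{i\in G\setminus B^+}|z_i(B^+)|\,|y_i(B^\circ)|\le\frac{\Gamma_v}{dm}.\tag{9}$$
So each $i\in B^\circ\setminus B^+$ has $|z_i(B^+)|\le\sqrt{\Gamma_v}/d$ or $|y_i(B^\circ)|\le\sqrt{\Gamma_v}/m$. By (G1),
$$|B^\circ\setminus B^+|\le2\max(k^2,8\sqrt{\Gamma_v})\le 2k^2(1+\Gamma_v).$$
Applying this to $\mathrm{opt}(G_i)$ and to the first basis of the call gives $|F_i|\le4k^2(1+\Gamma_v)$. Hence
$$v\text{ has at most }k^4(1+\Gamma_v)\text{ children}.\tag{10}$$

**Narrow subtrees.** Call a node $v$ *narrow* if $\Gamma_v\le\eta^2$, and *wide* otherwise. The descendants of a narrow node are narrow, and each narrow node has at most $2k^4$ children.

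Fix a narrow node $v$, with $G$ and $B^+$ as above. Call $i\in G$ *far* if $|z_i(B^+)|>\eta/d$, and *near* otherwise. By (G2) there are fewer than $m+\kappa$ near indices. By (9) and (G2), every basis of the call contains fewer than $\kappa$ far indices.

For a node $(H',B',q')$ in the subtree of $v$, let $\phi$ be the number of near indices in $H'+q'$. Then $m-\kappa<\phi<m+\kappa$, and $\phi$ never increases along a downward path.

Call a descendant of $v$ *special* if its entering index is far, or if its $\phi$ is smaller than that of its parent. By (T1), a downward path contains fewer than $\kappa$ descendants with a far entering index. So it contains at most $3\kappa$ special nodes. The entering index of a child which is not special must be the last near index in the shuffle. So every node has at most one such child.

A node of the subtree is therefore specified by its depth, the positions of the special nodes on the path to it, and the choice of a child at each such position. The subtree has at most
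$$V:=(h+1)(1+2k^4h)^{3\kappa}\le\exp(Ck^{0.89}\ln k)$$
nodes.

**The total.** Let $W$ consist of the root and the wide nodes. By (T2) and the depth bound,
$$\sum_{v\in W}(1+\Gamma_v)\le1+(h+1)(1+\eta^{-2})\,k^6dm\gamma .$$
Every node is a child of a member of $W$, or lies in the subtree of a narrow such child. By (10), $\rho$ is at most $k^4V$ times the last sum. This is at most $(1+dm\gamma)\exp(k^{0.9})$, and we have proved:

**Theorem 1:** There is an absolute constant $k_0$ with the following property. If $M$ is standard Gaussian and the start is spread, then for all $k\ge k_0\ln n$,
$$\Pr\big[\rho>(1+dm\gamma)\exp(k^{0.9})\big]\le e^{-k/2}.$$

**Corollary 2:** Under the same assumptions,
$$E\rho\le\big(\Pr[\text{a run takes place}]+dm\,E\gamma\big)\exp(C(\ln n)^{0.9})+1 .$$

**Proof:** Put $k_1=k_0\ln n$. The outcomes with $\rho\le(1+dm\gamma)\exp(k_1^{0.9})$ contribute at most the first term. The others contribute at most
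$$(1+\pi n^2)\sum_{t\ge0}\exp\big((k_1+t+1)^{0.9}-(k_1+t)/2\big)\le1 .\qquad∎$$

## 8. Analysis of a Feasible Model

Let $[A,b]$ be standard Gaussian, conditioned on $\{x\mid Ax\ge b\}$ being nonempty and bounded. An arrangement of $n$ hyperplanes in general position in $R^d$ has exactly $\binom{n-1}d$ bounded cells [Bu]. So we may take $M$ standard Gaussian and, given $M$, take $\sigma$ uniform among the sign vectors of these cells. Let $B_0$ be optimal for a second fixed objective $\bar c\ne0$.

This start is spread. If $B_0\subseteq G$ and $\sigma_G=\tau$, then $B_0$ is the $\bar c$-optimal basis of the face defined by $G$ and $\tau$. This determines $B_0$. Its optimality in the whole polytope then determines the signs outside $G$. So the probability in (3) is at most $1/\binom{n-1}d\le n/\binom nm$.

We can also improve on $\gamma\le\pi$. Each level set of the angle $\alpha$ is a hyperplane $x_d=\text{const}$. Almost every such hyperplane meets at most $\binom{n-1}{d-1}$ bounded cells, since it cuts them in bounded cells of an arrangement in $R^{d-1}$. Integrating over the angle gives
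$$E\gamma\le\pi\binom{n-1}{d-1}\Big/\binom{n-1}d=\pi d/m .$$
Corollary 2 now yields:

**Theorem 2:** Let $n>d$, and let $[A,b]$ be standard Gaussian, conditioned on the feasible set of $(\bar P)$ being a nonempty polytope. Fix nonzero vectors $c$ and $\bar c$. Started at the vertex minimizing $\bar c^Tx$, Random-Facet minimizes $c^Tx$ in an expected number of pivots at most
$$d\cdot\min(d,n-d)\cdot\exp(C(\ln n)^{0.9}).$$

The choice $\bar c=-c$ starts the rule at the worst vertex.

## 9. A CBC Algorithm

As in [AKS1], each stage maximizes the slack of the next constraint by a primal method. To keep these subproblems bounded we release the coordinates one at a time, an idea related to [Bo] and [AKS2].

Write $\bar M_i$ for row $i$ of $[A,-b]$. Identify $R^j$ with the span of the first $j$ coordinates of $R^{d+1}$. For $\epsilon=\pm1$ define
$$X^{(s)}:=\{\xi\mid\bar M_i\xi\ge0,\ i\le s\},\qquad Y(s,j,\epsilon):=\{\xi\in X^{(s)}\cap R^j\mid\xi_j=\epsilon\}.$$
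The feasible set of $(\bar P)$ is $Y(n,d+1,1)$. The recession cone of $Y(s,j,\epsilon)$ is $X^{(s)}\cap R^{j-1}$.

Let $v$ be a vertex of $Y(s,j-1,\pm1)$ at which some constraint is not tight. The constraints tight at $v$ define an unbounded edge of $Y(s,j,\epsilon)$ with direction $v$. One ratio test finds the vertex of this edge. We call that vertex the *foot* of $v$, and count the test as a pivot.

**Statement of the algorithm:**

*Stage 1:* Set $j=1$ and $\epsilon=\mathrm{sign}\,\bar M_{11}$. Let $v$ be the single point of $Y(1,1,\epsilon)$.

*Stage $s+1$ $(1\le s<n)$:*

(A) Starting at $v$, maximize $\bar M_{s+1}\xi$ over $Y(s,j,\epsilon)$ by Random-Facet. Replace $v$ by the optimum. If $\bar M_{s+1}v>0$, end the stage.

(B) If $j=d+1$, stop: the program is infeasible. Otherwise increase $j$ by one. For both values of $\epsilon$, maximize $\bar M_{s+1}\xi$ over $Y(s,j,\epsilon)$ by Random-Facet, starting at the foot of $v$. If a maximum is positive, end the stage with that $\epsilon$ and with its maximizer as $v$. Otherwise replace $v$ by the maximizer for $\epsilon=1$ and repeat (B).

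*Stage $n+1$:*

* If $j=d+1$ and $\epsilon=-1$, the program is infeasible.
* If $j=d+1$ and $\epsilon=1$, maximize $\xi_d$ over $Y(n,d+1,1)$ by Random-Facet, starting at $v$.
* If $j=d$ and $\epsilon=-1$, do the same, starting at the foot of $v$.
* In all other cases the program is unbounded.

**Proof of validity:** We claim that after Stage $s$,
$$X^{(s)}\cap R^{j-1}=\{0\},\qquad v\text{ maximizes }\bar M_s\xi\text{ over }Y(s,j,\epsilon),\qquad\bar M_sv>0 .$$
This is clear for $s=1$. It implies that $Y(s,j,\epsilon)$ is a polytope. It also implies that $Y(s,j,-\epsilon)$ is empty, since a point of that set would have to equal $-v$. So $X^{(s)}\cap R^j$ is the cone over $Y(s,j,\epsilon)$.

Whenever (B) is entered, $\bar M_{s+1}$ is therefore negative on all nonzero points of $X^{(s)}\cap R^j$. Thus $X^{(s+1)}\cap R^j=\{0\}$. This justifies stopping when $j=d+1$. It forces $s\ge j$, so the feet exist. It also shows that the two new maxima are attained. A positive maximum, in (A) or in (B), restores the claim.

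In Stage $n+1$ the cases with $j=d+1$ follow from the claim. If $j=d$ and $\epsilon=-1$, then $\xi_d<0$ on the nonzero points of the recession cone, so the optimum exists. In the remaining cases, general position gives a point $r\in R^d$ near $v$ with $r_d>0$ and $\bar M_ir>0$ for all $i$. Then the program is feasible and unbounded. ∎

## 10. Analysis of the CBC Algorithm

Now $[A,b]$ is standard Gaussian without conditioning. So $\bar M_i=\sigma_iM_i$, with $\sigma$ uniform and independent of $M$.

Label each possible run by $s$, $j$, $\epsilon$ and its kind of start (a previous optimum or a foot). Each label is used at most once. Fix a label and, if $s<n$, condition on $\bar M_{s+1}$. After an orthogonal change of coordinates, the run has the form of Section 4, with $s$ Gaussian constraints in dimension $j-1$. Runs with $j=1$ or $s=j-1$ make no pivots. For the others we check (3).

Suppose that the run starts at $v$. This vertex maximizes $\sigma_sM_s\xi$, and $s$ is basic at it. So if $B_0\subseteq G$, then $\tau$ determines $\sigma_s$. As in Section 8, at most one sign vector on $[s]$ is consistent with $G$ and $\tau$.

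Suppose that the run starts at the foot of $v$. Then the basic indices of $v$ are $B_0+p$ for some $p$. The vertex $v$ maximizes $\bar M_{s+1}\xi$, or $\sigma_nM_n\xi$ in the last stage, over $Y(s,j-1,\epsilon')$ for some $\epsilon'$. Given $p$, $\sigma_p$ and $\epsilon'$, the same argument on the set $G\cup\{p\}$ leaves at most one sign vector. So there are at most $4s$ in all.

Each sign vector has probability $2^{-s}\le1/\binom s{j-1}$. Hence every start is spread.

There are $O(d^2)$ labels with $s<20d$, and at most $22d+1$ of them are used in any execution, because $j$ never decreases. By Corollary 2 their total expected cost is at most $d^3\exp(C(\ln2d)^{0.9})$.

For $s\ge20d$ we use the crude count of [AKS1]. Stage $s+1$ is reached only if $X^{(s)}\ne\{0\}$. By [W] this has probability
$$2^{1-s}\sum_{i\le d}\binom{s-1}i\le2^{1-s}(es/d)^d .$$
The stage makes at most $2d+1$ runs, each visiting at most $(es/d)^d$ vertices. These stages contribute at most
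$$\sum_{s\ge20d}(2d+1)\,2^{1-s}(es/d)^{2d}=O(1).$$
This gives:

**Theorem 3:** Let $[A,b]$ be standard Gaussian and let $c\neq0$ be fixed. For every $n>d$, the algorithm of Section 9 finds an optimal solution of $(\bar P)$, or shows it infeasible or unbounded, in an expected number of pivots at most
$$d^3\exp(C(\ln2d)^{0.9}).$$

## 11. Summary and Discussion

| Model | Start | Bound on the expected number of pivots |
|---|---|---|
| Gaussian $M$ | any start satisfying (3) | $d\,m\,n^{o(1)}$ |
| Gaussian, conditioned on a nonempty polytope | optimum of another fixed objective | $d\min(d,m)\,n^{o(1)}$ |
| Gaussian, unconditioned | none (CBC algorithm) | $d^{3+o(1)}$ |

*Table 1: Upper bounds for the Random-Facet rule.*

Every instance in the second row has an optimal solution. The objection raised in [AKS1], that one may be measuring only the detection of infeasibility, does not apply to it.

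Our assumptions on the data are stronger than those of [AKS1]. Lemma 1 uses rotational symmetry, and we do not treat general sign-invariant distributions, perturbations of arbitrary programs, or arbitrary starting vertices. Since the rule is unaffected by scaling the rows, Theorems 2 and 3 do extend to independent nonzero rows of $[A,b]$ with any spherically symmetric distributions. The constants are very large, and we prove no lower bound. The parametric bounds remain smaller than ours.

The shuffle after each pivot is essential to Lemma 4, because it makes each thinning uniformly random. Under Bland's least-index rule, the set of variables left out of a subproblem depends on the path taken. Our argument does not decide whether that rule is also polynomial on Gaussian programs.

## REFERENCES

[A] Adler, I., "The Expected Number of Pivots Needed to Solve Parametric Linear Programs and the Efficiency of the Self-Dual Simplex Method", working paper, University of California, Berkeley (1983).

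[AKS1] Adler, I., Karp, R. M. and Shamir, R., "A Family of Simplex Variants Solving an $m\times d$ Linear Program in Expected Number of Pivot Steps Depending on $d$ Only", *Math. of OR* 11 (1986).

[AKS2] Adler, I., Karp, R. M. and Shamir, R., "A Simplex Variant Solving an $m\times d$ Linear Program in $O(\min(m^2,d^2))$ Expected Number of Pivot Steps", *J. Complexity* 3 (1987).

[AM] Adler, I. and Megiddo, N., "A Simplex Algorithm Whose Average Number of Steps Is Bounded between Two Quadratic Functions of the Smaller Dimension", *J. ACM* 32 (1985).

[BBHK] Bach, E., Black, A. E., Huiberts, S. and Kafer, S., "Beyond Smoothed Analysis: Analyzing the Simplex Method by the Book", arXiv:2510.21613.

[BH] Bach, E. and Huiberts, S., "Optimal Smoothed Analysis of the Simplex Method", arXiv:2504.04197.

[BV] Beier, R. and Vöcking, B., "Typical Properties of Winners and Losers in Discrete Optimization", *SIAM J. Computing* 35 (2006).

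[Bl] Bland, R. G., "New Finite Pivoting Rules for the Simplex Method", *Math. of OR* 2 (1977).

[Bo] Borgwardt, K. H., "The Average Number of Pivot Steps Required by the Simplex-Method is Polynomial", *Zeitschrift für OR* 26 (1982).

[BLM] Boucheron, S., Lugosi, G. and Massart, P., *Concentration Inequalities*, Oxford University Press (2013).

[Bu] Buck, R. C., "Partition of Space", *American Mathematical Monthly* 50 (1943).

[FHZ] Friedmann, O., Hansen, T. D. and Zwick, U., "Random-Facet and Random-Bland Require Subexponential Time Even for Shortest Paths", arXiv:1410.7530.

[GHZ] Gärtner, B., Henk, M. and Ziegler, G. M., "Randomized Simplex Algorithms on Klee-Minty Cubes", *Combinatorica* 18 (1998).

[Go] Gordon, Y., "On Milman's Inequality and Random Subspaces Which Escape Through a Mesh in $R^n$", *Lecture Notes in Mathematics* 1317 (1988).

[H] Haimovich, M., "The Simplex Algorithm is Very Good!", draft, Columbia University (1983).

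[K] Kalai, G., "A Subexponential Randomized Simplex Algorithm", *Proc. 24th STOC* (1992).

[KM] Klee, V. and Minty, G. J., "How Good is the Simplex Algorithm?", *Inequalities III* (1972).

[MSW] Matoušek, J., Sharir, M. and Welzl, E., "A Subexponential Bound for Linear Programming", *Algorithmica* 16 (1996).

[SW] Schneider, R. and Weil, W., *Stochastic and Integral Geometry*, Springer (2008).

[Se] Seidel, R., "Small-Dimensional Linear Programming and Convex Hulls Made Easy", *Discrete and Computational Geometry* 6 (1991).

[ST] Spielman, D. A. and Teng, S.-H., "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time", *J. ACM* 51 (2004).

[T] Todd, M. J., "Polynomial Expected Behavior of a Pivoting Algorithm for Linear Complementarity and Linear Programming Problems", *Mathematical Programming* 35 (1986).

[W] Wendel, J. G., "A Problem in Geometric Probability", *Mathematica Scandinavica* 11 (1962).

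## APPENDIX

We use Gaussian concentration [BLM]: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $L\sqrt{2k}$ with probability at most $e^{-k}$. The *Gaussian width* of a set $S$ is $\mathrm{gw}(S):=E\sup_{v\in S}\langle g,v\rangle$, where $g$ is standard Gaussian.

**Lemma A:** Let $g$ be standard Gaussian in $R^a$.

(a) The vector $g$ is $k$-spaced except with probability $2e^{-k}$. The probability that at least $\kappa$ of its entries have absolute value at most $\eta/a$ is at most $\eta^\kappa$.

(b) The projection of $g$ on a fixed subspace of dimension at most two has length at most $\sqrt{2k}$, except with probability $e^{-k}$.

(c) A fixed basis satisfies (G3) except with probability $4e^{-k^2}$.

**Proof:** At least $i$ entries are at most $\tau$ in absolute value with probability at most $\binom ai\tau^i$. This gives the second claim in (a). For the first, take $\tau=i/(8a)$ and sum the resulting bound $(e/8)^i$ over $i>k$. Part (b) is the tail of $\chi^2_2$.

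For (c), the line through $y(B)$ is determined by the column space of $M$. Given that space, $\mathrm{span}(f_d,f_{d+1})$ is a uniformly random plane in it. For $d\ge2$ the ratio $|\Pi y(B)|^2/|y(B)|^2$ therefore exceeds $t<1$ with probability $(1-t)^{(d-1)/2}$. So, for every $d$, it is at most $4k^2/d$ except with probability $e^{-k^2}$. Also $|y(B)|^2\le5mk^2$ except with probability $e^{-k^2}$. The argument for $z(B)$ is the same, with $m$ and $d$ exchanged. ∎

**Lemma B:** Let $E$ be a Euclidean space of dimension $a+1\ge2$, and let $E_0$ be a subspace of dimension $a-1$. Let $g_i$ $(i\in I\cup J)$ be independent standard Gaussian vectors in $E$, where $I$ and $J$ are disjoint, $|I|=a$, $|J|=b\ge0$ and $a+b\le n$. Except with probability $n^Ce^{-k}$, the following holds for all $K\ge k$ and $t\in I$.

Let $u$ be a unit vector orthogonal to all $g_i$, $i\in I$. Let $\lambda\in R^I$ be nonzero and $k$-spaced, with $\sum\lambda_ig_i\perp E_0$ and $a|\lambda_t|\le K^{1.48}$. Then every unit vector $\xi$ such that
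$$\sum_{i\in I-t}|\lambda_i||\langle g_i,\xi\rangle|\le|\lambda_t||\langle g_t,\xi\rangle|\qquad\text{and}\qquad\langle g_j,u\rangle\langle g_j,\xi\rangle\ge0\quad(j\in J)\tag{11}$$
satisfies
$$|\xi-u|\le \frac{CK}{b+1},\qquad|\langle g_j,\xi-u\rangle|\le\frac{CK^{1.5}}{b+1}\quad(j\in J+t).$$

**Proof:** For $K\ge n$ the conclusion holds as soon as all $|g_i|\le\sqrt{a+1}+\sqrt{2k}$. After rounding $K$ up, it therefore suffices to treat one integer $K\le n$ and one $t$.

Let $X$ be the $a\times(a+1)$ matrix with rows $g_i$, $i\in I$, in an orthonormal basis whose first $a-1$ vectors span $E_0$. The direction $\bar\lambda=\lambda/|\lambda|$ is, up to sign, the normal to the first $a-1$ columns of $X$. Let $S$ be the set of vectors in the unit ball which satisfy the first inequality of (11). It is symmetric and star-shaped, and it depends only on $X$.

*Step 1.* We show that, except with probability $n^Ce^{-k}$, the existence of a $\lambda$ as in the statement implies
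$$\mathrm{gw}(S)\le C\sqrt K\qquad\text{and}\qquad\sup_{v\in S}|\langle g_t,v\rangle|\le C\sqrt K.\tag{12}$$
This is immediate if $a\le10K$, so assume that $a>10K$.

We first change the law of $X$. Under a second law $Q$, let $\bar\lambda$ be uniform on the sphere and let $Z$ be an independent $a\times(a+1)$ standard Gaussian matrix. Obtain $X$ by projecting the first $a-1$ columns of $Z$ on $\bar\lambda^\perp$. Thus $X=Z-\bar\lambda\zeta^T$, where $\zeta$ is $Z^T\bar\lambda$ with its last two entries replaced by zeros.

The linear Blaschke-Petkantschin formula [SW, Section 7.2] says that the true law has density $\Delta/E_Q\Delta$ with respect to $Q$. Here $\Delta$ is the volume of the parallelepiped spanned by the first $a-1$ columns of $X$. Under $Q$ it is a product of independent variables $\chi_1,\dots,\chi_{a-1}$. Since $E\chi_i\,E\chi_{i+1}=i$, the second moment of the density is $E\chi_a/E\chi_1\le2\sqrt a$. By the Cauchy-Schwarz inequality, it suffices to bound the failure probability under $Q$ by $Ca\,e^{-2k}$.

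Condition on $\bar\lambda$, and let $r_i$ be the rank of $|\bar\lambda_i|$ in increasing order. Put $I'=\{i\ne t\mid r_i>8K\}$. Let $Z'$ consist of the rows of $Z$ in $I'$, and let $\theta_i$ $(i\in I')$ be the columns of its pseudoinverse $Z'^+$.

The number $|\theta_i|^{-1}$ is the distance from row $i$ of $Z'$ to the span of its other rows. Its square is a $\chi^2$ variable with at least $8K$ degrees of freedom. So, except with probability $ae^{-2k}$, all $|\theta_i|\le K^{-1/2}$.

Put $L=\ker Z'+\mathrm{span}(Z'^+\bar\lambda_{I'})$. This subspace has dimension at most $8K+3$. Since $Z'v=(Xv)_{I'}+\langle\zeta,v\rangle\bar\lambda_{I'}$, every vector $v$ satisfies
$$v\in L+\sum_{i\in I'}\langle g_i,v\rangle\theta_i.\tag{13}$$
Let $T$ be the intersection of the unit ball with
$$L+K^{1.99}\,\mathrm{conv}\{\pm\theta_i/r_i\mid i\in I'\}.$$
Split a vector of $T$ into its components in $L$ and $L^\perp$, and bound a maximum by an $\ell_{100}$-norm. This gives
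$$\mathrm{gw}(T)\le\sqrt{8K+3}+CK^{1.99}K^{-1/2}\Big(\sum_{r>8K}r^{-100}\Big)^{1/100}\le C\sqrt K .$$

The row $Z_t$ is independent of $T$, so $\sup_T|Z_tv|\le C\sqrt K$ except with probability $e^{-2k}$. Except with probability $3e^{-2k}$ we also have $|\bar\lambda_t|\le2\sqrt{k/a}$ and $|\zeta|\le3\sqrt a$, and then $|g_t-Z_t|\le6\sqrt k$. Hence, for an absolute constant $C_1$,
$$\sup_{v\in T}|\langle g_t,v\rangle|\le C_1\sqrt K .\tag{14}$$

Spacing gives $r_i\le8a|\lambda_i|$ for $i\in I'$. So every $v\in S$ satisfies
$$\sum_{i\in I'}r_i|\langle g_i,v\rangle|\le8K^{1.48}|\langle g_t,v\rangle| .$$
If also $|\langle g_t,v\rangle|\le2C_1\sqrt K$, the right side is at most $K^{1.99}$, and $v\in T$ by (13). A vector of $S$ with $|\langle g_t,v\rangle|>C_1\sqrt K$ could thus be scaled down to a vector of $T$ violating (14). So there is no such vector, and $S\subseteq T$. This proves (12).

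*Step 2.* Condition on $X$ and assume (12). Change the signs of the $g_j$, $j\in J$, so that $\beta_j:=\langle g_j,u\rangle>0$. Their components in $u^\perp$ remain independent standard Gaussians, independent of the $\beta_j$. Let $S_1$ be the set of unit vectors in $S\cap u^\perp$.

Write $\xi=u\cos\varphi+v\sin\varphi$, where $0\le\varphi\le\pi$ and $v\perp u$ is a unit vector. If $\sin\varphi\ne0$, then $v\in S_1$. Except with probability $2be^{-k}$, all $\beta_j\le\sqrt{2k}$ and all $\sup_{S_1}|\langle g_j,v\rangle|\le C\sqrt K$. Together with (12) this gives
$$|\langle g_j,\xi-u\rangle|\le C\sqrt K\,|\xi-u|\qquad(j\in J+t).$$
It remains to bound $|\xi-u|$.

Let $s=\lceil C_2K\rceil$, where $C_2$ is a large absolute constant. If $b<10s$, the trivial bound $|\xi-u|\le2$ suffices. Otherwise let $J'$ consist of the $s$ indices with the smallest $\beta_j$. By a binomial tail bound, these $\beta_j$ are all at most $10s/b$, except with probability $e^{-k}$.

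Put $\psi(x)=\max(-x,0)$. Its mean at a standard Gaussian is $(2\pi)^{-1/2}>0.39$. Consider
$$\Phi:=\sup_{v\in S_1}\sum_{j\in J'}\Big((2\pi)^{-1/2}-\psi(\langle g_j,v\rangle)\Big).$$
Symmetrization and the contraction principle [BLM, Chapter 11] give $E\Phi\le2\sqrt s\,\mathrm{gw}(S)$. Also $\Phi$ is $\sqrt s$-Lipschitz. So, except with probability $e^{-k}$,
$$\Phi\le C\sqrt{sK}+\sqrt{2ks}\le s/6 .$$
Then every $v\in S_1$ has $\langle g_j,v\rangle\le-1/5$ for some $j\in J'$.

If $\sin\varphi\neq0$, the second condition of (11) for this $j$ gives $\sin\varphi\le5\beta_j\cos\varphi$. Hence $\varphi<\pi/2$ and $|\xi-u|\le\tan\varphi\le50s/b$. If $\sin\varphi=0$, then $\xi=u$, because (11) excludes $\xi=-u$. ∎
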